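# The minimax baseline for causal structure learning on interventional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for causal structure learning (CSL) are often scored by the area under the ROC curve (AUC) on held-out interventions. Graph-based predictors (GBPs) are baselines for this task that see only the rows of the edge matrix revealed by the available interventions. We ask how large an AUC a GBP can guarantee when nothing is known about the graph except that it is acyclic. Suppose that the graph has edge density $\delta$ and that $m$ randomly chosen vertices are intervened on. We show that, as the mean observed indegree $m\delta$ grows, the best guarantee is $\frac12+\frac1{4(1-\delta)}+o(1)$. For sparse graphs this is $3/4$. No random graph model and no transitivity are assumed, and $m\delta$ may grow arbitrarily slowly. The guarantee extends to cyclic graphs in which each strongly connected component emits a vanishing share of the edges. Without such a restriction it drops to $1/2$, even for transitively closed graphs. We also show that the minimax number of edges reversed by an estimated causal order of $p$ vertices is of order $p^2\log(m)/m$, a logarithmic factor more than in the transitively closed case.

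**Keywords** Causal structure learning · Interventional data · Graph-based predictors · Minimax AUC · Causal order

## 1 Introduction

Causal structure learning (CSL) aims to infer from data which variables act on which. In perturbation experiments an intervention on one variable is followed by a readout of all the others, so each experiment reveals one row of the edge matrix of a directed graph. A CSL method can then be assessed by how well it predicts rows that were withheld from it.

Such a score needs a point of reference. Richter et al. (2023) observed that the revealed rows already say something about the withheld ones. They proposed *graph-based predictors* (GBPs), which use these rows and no other data, as a stricter reference than random guessing. They proved that their observed indegree predictor (OIP) has expected AUC above $1/2$ on part of the test set in a class of random graph models, and they designed further GBPs for transitively closed graphs.

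The appeal of the value $1/2$, however, is that it applies to every graph. In this paper we ask whether GBPs have a reference value of the same kind: *what is the largest AUC that a GBP can guarantee on every acyclic graph?* We show that on sparse graphs with many observed effects per vertex the answer is $3/4$. Transitivity turns out to be neither necessary nor sufficient for this guarantee.

A related line of work shows that simple sorting rules do well on simulated observational data (Reisach et al. 2021, 2026) and argues for negative controls in the assessment of CSL (Petersen 2025). Closest to our analysis are Chevalley et al. (2025a, b), who bound the number of edges reversed by a causal order learned from random interventions. For transitively closed acyclic graphs, their bound already gives the order of magnitude of the error count behind our Theorem 3.3. The main difficulty here is the general case, in which a bound of that order is false (Remark 3.9). To our knowledge, neither the minimax AUC nor the minimax error of an order has been determined before.

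Our proofs use leave-one-out symmetrization (Haussler et al. 1994) and prediction from a random initial segment of the sample (Helmbold and Warmuth 1995). Grouping vertices by their sampled ancestors, or by counts of ancestor edges, is familiar from incremental topological sorting (Bernstein and Chechik 2018; McCauley et al. 2024).

We make four contributions.

- *The minimax AUC.* We determine its limit at every edge density and, for sparse graphs, the regime in which this limit is reached.
- *Predictors attaining it.* A simple comparison of ancestor counts is asymptotically optimal on transitively closed acyclic graphs. A second predictor is asymptotically optimal on all acyclic graphs.
- *The role of feedback.* Cycles are harmless unless one strongly connected component emits a non-vanishing share of the edges.
- *The cost of an order.* We give matching bounds on the number of reversed edges, with and without transitivity.

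Section 2 fixes the set-up. Section 3 states the main theorem, constructs the two predictors and gives the converse results. Section 4 compares them with existing baselines, and Sect. 5 discusses limitations. Proofs are in Appendix A.

## 2 Notation and background

### 2.1 Graphs and interventions

Let $G$ be a directed graph on $V=\{1,\dots,p\}$, with self-edges disregarded. If $k\to\ell$ is an edge, we call $k$ its *tail* and a *parent* of $\ell$. Write $d(k)$ for the outdegree of $k$, and $d(U)=\sum_{k\in U}d(k)$ for $U\subseteq V$. The *density* of $G$ is
$$\delta=\frac{d(V)}{p(p-1)}.$$
A directed acyclic graph (DAG) has $\delta\le 1/2$ and admits a *causal order*, that is, a linear order in which all edges point forward. We call $G$ *ancestral*, or transitively closed, if $k\to\ell\to v$ and $k\neq v$ imply $k\to v$.

**Assumption 2.1** The set $\mathcal I$ of available interventions is a uniformly random $m$-subset of $V$, where $2\le m<p/2$. The partial observation $E_X$ consists of the rows of the edge matrix indexed by $\mathcal I$.

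The *test pairs* are $\mathcal P=\{(k,\ell):k\notin\mathcal I,\ \ell\ne k\}$. A GBP is a possibly randomized map $\Theta$ from $(\mathcal I,E_X)$ to scores $R\in[0,1]^{\mathcal P}$. We put
$$\lambda=m\delta,$$
which is the expected observed indegree of a random vertex outside $\mathcal I$.

### 2.2 Basic definitions

The AUC of $R$ is the probability that a uniformly chosen edge in $\mathcal P$ scores higher than a uniformly chosen non-edge in $\mathcal P$, with ties counted one half (Hanley and McNeil 1982). We set it to $1/2$ if either class is empty. For fixed $G$, the expectation $\mathbb E_G$ is over $\mathcal I$ and the randomization of the predictor.

**Definition 2.2** For $\delta\in(0,1/2]$ the *minimax AUC* is
$$M(p,m,\delta)=\sup_\Theta\ \min_G\ \mathbb E_G[\mathrm{AUC}(\Theta)],$$
where $G$ ranges over the DAGs on $V$ of density at least $\delta$. Define $M^+(p,m,\delta)$ in the same way with ancestral DAGs.

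**Definition 2.3** For $S\subseteq V$ and $v\in V$, let $\mathcal A_S(v)$ be the set of vertices from which $v$ can be reached by a directed walk of positive length whose edges all have their tails in $S$. We call these vertices the *$S$-ancestors* of $v$.

The set $\mathcal A_S(v)\subseteq S$ can be computed from the rows indexed by $S$. It increases with $S$, and
$$w\in\mathcal A_S(v)\quad\Longrightarrow\quad\mathcal A_S(w)\subseteq\mathcal A_S(v).\tag{2.1}$$

## 3 Construction and theory

An oracle that knows a causal order can predict all forward pairs. Over all ordered pairs it has true positive rate $1$ and false positive rate $(\frac12-\delta)/(1-\delta)$, so its AUC is
$$a^*(\delta)=\frac12+\frac1{4(1-\delta)}\ \ge\ \frac34 .$$
Our main result says that a GBP can match this oracle on every DAG and cannot guarantee more.

**Theorem 3.1** *Under Assumption 2.1, for every $\delta\in(0,1/2]$,*
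$$a^*(\delta)-\frac{300}{\lambda^{1/5}}\ \le\ M(p,m,\delta)\ \le\ M^+(p,m,\delta)\ \le\ a^*(\delta)-\frac{(1-2\delta)^m}{4(1-\delta)}+\frac4{(p\delta)^{1/3}} .$$

Since $p\delta>\lambda$, both minimax values equal $a^*(\delta)+o(1)$ whenever $\lambda\to\infty$. For sparse graphs of growing mean degree ($\delta\to0$ and $p\delta\to\infty$), they tend to $3/4$ if and only if $\lambda\to\infty$, and they tend to $1/2$ if $\lambda\to0$.

### 3.1 Ancestor count predictor

The pre-processed OIP of Richter et al. (2023) scores $(k,\ell)$ by a normalized count of the observed ancestors of $\ell$. We compare this count at the two ends of the pair.

**Definition 3.2** The *ancestor count predictor* (ACP) is
$$\Theta_{\rm ACP}[k,\ell]=\mathbf 1\{|\mathcal A_{\mathcal I}(k)|<|\mathcal A_{\mathcal I}(\ell)|\}.$$

**Theorem 3.3** *Let $G$ be a DAG of density $\delta>0$. Put $\Lambda=1$ if $G$ is ancestral and $\Lambda=\log_2(m+2)$ otherwise. The expected number of edges in $\mathcal P$ with ACP score $0$ is at most $|\mathcal P|\Lambda/(m+1)$, and*
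$$\mathbb E_G[\mathrm{AUC}(\Theta_{\rm ACP})]\ \ge\ a^*(\delta)-\frac{4\Lambda}{3\lambda}-\frac6{p\delta}-2\sqrt{\delta/p}.$$

For example, with $p=10^4$ and $m=2000$, the expected AUC exceeds $0.73$ on every ancestral DAG of density $0.05$.

### 3.2 Local ancestor predictor

On general DAGs Theorem 3.3 requires $\lambda\gg\log m$. Section 3.4 shows that the logarithm in the error count is unavoidable for predictors that commit to one order. We therefore allow a few pairs to be predicted in both directions.

The construction first sorts the vertices into coarse levels. Within a level it compares ancestor sets, discounting ancestors that reach many vertices of that level. Fix $\theta\in(0,1]$, and put $g=p/\theta^3$ and $\varphi(x)=\min\{1,\max\{0,2-x\}\}$. For $S\subseteq V$, $v\in V$, $w\in S$ and integers $j\ge0$, define the *level*, the *reach* and the *weight* by
$$h_S(v)=\Big\lfloor \frac{d(\mathcal A_S(v))}{g}\Big\rfloor,\qquad r_S^j(w)=|\{v:\ h_S(v)=j,\ w\in\mathcal A_S(v)\}|,\qquad \nu_S^j(w)=d(w)\,\varphi\Big(\frac{r_S^j(w)}{\theta p}\Big).$$
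Extend $\nu_S^j$ additively to subsets of $S$. Let $T_S$ consist of the pairs $(k,\ell)$ with $k\ne\ell$ for which either $h_S(k)<h_S(\ell)$, or
$$h_S(k)=h_S(\ell)=j\quad\text{and}\quad \nu_S^j\big(\mathcal A_S(k)\setminus\mathcal A_S(\ell)\big)<\tfrac12\,\nu_S^j\big(\mathcal A_S(\ell)\big).\tag{3.1}$$
The relation $T_S$ can be computed in polynomial time from the rows indexed by $S$.

**Definition 3.4** Let $n=\lfloor m/2\rfloor$. Draw $t$ uniformly from $\{n,\dots,2n-1\}$ and, independently, a uniform ordering of $\mathcal I$. Let $S_\ell$ consist of the first $t$ elements of $\mathcal I\setminus\{\ell\}$. The *local ancestor predictor* (LAP) is
$$\Theta_{\rm LAP}^{\theta}[k,\ell]=\mathbf 1\{(k,\ell)\in T_{S_\ell}\}.$$

The LAP also tolerates feedback. Put
$$\kappa(G)=\max_C\ \frac{d(C)}{d(V)},$$
where $C$ ranges over the strongly connected components of $G$.

**Theorem 3.5** *Let $G$ be a directed graph of density $\delta\le1/2$ with $\lambda\ge\theta^{-5}$ and $\kappa(G)\le\theta^2$. Then*
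$$\mathbb E_G[\mathrm{AUC}(\Theta^\theta_{\rm LAP})]\ \ge\ a^*(\delta)-300\,\theta .$$

**Remark 3.6** The components of a DAG are single vertices, so $\kappa(G)\le1/(p\delta)\le1/\lambda$. For DAGs the condition on $\kappa$ therefore follows from the condition on $\lambda$.

### 3.3 Optimality

The hard graphs for the converse have randomly chosen *active* vertices, each of which points to all later vertices of a hidden order. The observed rows may locate a test vertex in this order, but they do not show whether it is active.

**Theorem 3.7** *Let $\delta\in(0,1/2]$ and suppose that $\varepsilon=(p\delta)^{-1/3}\le1/2$. Let $\Theta$ be any GBP.*

*(a) There is an ancestral DAG $G$ with density in $[\delta,(1+2\varepsilon)\delta]$ such that*
$$\mathbb E_G[\mathrm{AUC}(\Theta)]\le\frac12+\frac{1-(1-2\delta)^m}{4(1-\delta)}+4\varepsilon .$$

*(b) If $\delta\le1/3$, there is an ancestral graph $G$ with density in the same range such that $\mathbb E_G[\mathrm{AUC}(\Theta)]\le\frac12+3\varepsilon$. It has $\kappa(G)=1$, and at most a fraction $2\delta$ of its edges lie on cycles.*

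By (b), the condition on $\kappa$ in Theorem 3.5 cannot be dropped. Nor can it be replaced by transitivity, or by the requirement that few edges lie on cycles.

### 3.4 Predictors based on a single order

A linear order *reverses* the edge $k\to\ell$ if it places $\ell$ before $k$. The number of reversed edges is the topological order divergence of Rolland et al. (2022).

**Theorem 3.8** *Let $2\le m\le p/8$.*

*(a) Under Assumption 2.1, sorting the vertices by $|\mathcal A_{\mathcal I}(v)|$, with arbitrary tie-breaking, reverses in expectation at most $p^2\log_2(m+2)/m$ edges of any DAG and at most $p^2/m$ edges of any ancestral DAG.*

*(b) There is a random DAG on $V$ for which every order computed from at most $m$ rows reverses in expectation at least $p^2\log_2(m)/(512m)$ edges, even if the rows are chosen adaptively. There is a random ancestral DAG for which the same holds with $p^2/(512m)$.*

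In the first construction of (b), $\lambda$ is on average of order $\log m$. Nevertheless, the expected number of reversed edges is at least one eighth of the expected number of edges. Thus $\lambda\to\infty$ suffices to match the AUC of the true causal order, but it does not suffice to estimate that order.

**Remark 3.9** Chevalley et al. (2025a) intervene on each vertex independently with probability $\rho$. When interventions reveal all descendants, they bound the expected number of edges reversed by their order by
$$\sum_{k\to\ell}(1-\rho)^{|(B_\ell\cup\{\ell\})\setminus B_k|},$$
where $B_v$ is the set of ancestors of $v$. When interventions reveal only children, they state the same bound with $B_v$ the set of parents. The $i$-th last parent of $\ell$ in a causal order has exponent greater than $i$, so both sums are at most $p/\rho$.

The first bound agrees with Theorem 3.8. The second cannot hold on all DAGs for an order that depends on the data only through $(\mathcal I,E_X)$. Indeed, for $\rho=1/32$ we have $|\mathcal I|\le p/8$ with probability at least $3/4$, and part (b) then gives a lower bound of order $p\log p$.

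## 4 Comparison with the indegree baselines

Neither the OIP nor its transitivity-assuming variant, the T-OIP, has a guarantee of this kind. The OIP scores $(k,\ell)$ by the normalized observed indegree of $\ell$. The T-OIP uses a slightly shifted version of this score, and sets it to $0$ if some observed parent of $k$ is known not to be a parent of $\ell$.

**Example** Let $\lfloor p^{2/3}\rfloor$ sources each point to all remaining vertices, which we call sinks, and let $m=\lfloor p^{2/3}\rfloor$. This is an ancestral DAG with $\lambda\sim p^{1/3}$.

Both the OIP and the T-OIP are constant on the test pairs that end in a sink outside $\mathcal I$. These pairs include all but a vanishing fraction of the test edges and of the test non-edges. Hence both AUCs tend to $1/2$.

With probability tending to one, $\mathcal I$ contains some but not all of the sources. The ACP then predicts exactly the test edges, so its expected AUC tends to $1$.

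## 5 Discussion

On a sparse acyclic benchmark with randomly held-out interventions and many observed effects per vertex, an AUC near $3/4$ can be obtained from the revealed rows alone. Such a score is therefore not evidence that a CSL method has extracted anything further from the measurements. No larger value can serve as a reference for all such benchmarks, although GBPs may do much better on a particular one.

The results concern expected AUC and assume that the revealed rows are correct. The constant and the exponent in Theorem 3.5 are too weak for numerical use. The LAP serves to identify the limit, while the ACP is the practical baseline. We have not evaluated either on experimental data, where a large strongly connected component may be present.

Two questions remain open. One is the exact minimax value for bounded $\lambda$, a regime that includes the simulated graphs of Richter et al. (2023). The other is the optimal rate of convergence in Theorem 3.1.

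## Appendix A: Proofs

### Appendix A.1: Preliminary results

Put $N=|\mathcal P|=(p-m)(p-1)$, and let $y$ be the fraction of test pairs that are edges. For a fixed graph of density $\delta$, $y$ is the mean of $p-m$ of the numbers $d(k)/(p-1)\in[0,1]$, sampled without replacement. These numbers have mean $\delta$ and variance at most $\delta$. Hence
$$\mathbb E_G\,y=\delta,\qquad \operatorname{Var}_G(y)\le\frac{\delta m}{(p-m)(p-1)}\le\frac\delta p.\tag{A1}$$

For scores $R$, a pair $x\in\mathcal P$ and a set $Q\subseteq\mathcal P$, define
$$u(x)=\frac1{2N}\sum_{x'\in\mathcal P}\operatorname{sign}\big(R(x)-R(x')\big),\qquad Z(Q)=\frac1N\sum_{x\in Q}u(x).$$
In $Z(Q)$ the terms with $x,x'\in Q$ cancel. Writing $Z$ for the value of $Z(Q)$ at the set of test edges, we obtain
$$Z(\mathcal P)=0,\qquad Z(Q)\le\tfrac18,\qquad Z=y(1-y)\big(\mathrm{AUC}-\tfrac12\big).\tag{A2}$$

For scores in $\{0,1\}$, let $f$ be the fraction of test pairs with score $1$. Let $b$ be the fraction of test pairs that are edges and have score $0$.

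**Lemma 1** *Let $G$ have density $\delta\in(0,1/2]$. If a $\{0,1\}$-valued GBP satisfies $\mathbb E_Gf\le\frac12+\alpha$ and $\mathbb E_Gb\le\beta\delta$ with $\alpha,\beta\ge0$, then*
$$\mathbb E_G[\mathrm{AUC}]\ge a^*(\delta)-\alpha-\tfrac43\beta-\frac6{p\delta}-2\sqrt{\delta/p}.$$

*Proof* Here $u(x)=(R(x)-f)/2$, so $Z=(y-b-yf)/2$. On the event $|y-\delta|\le\delta/2$ we have $y(1-y)\ge3\delta/8$, and (A2) gives
$$\mathrm{AUC}=\frac12+\frac{1-f}{2(1-y)}-\frac b{2y(1-y)}\ \ge\ \frac12+\frac{1-f}{2(1-\delta)}-2|y-\delta|-\frac{4b}{3\delta}.$$
By (A1) and Chebyshev's inequality, the complementary event has probability at most $4/(p\delta)$. On it the right-hand side is at most $3/2$, while $\mathrm{AUC}\ge0$. Take expectations and use $\mathbb E_G|y-\delta|\le\sqrt{\delta/p}$. ∎

Fix $J\subseteq V$ and $\ell\in V$. For a parent $k\in J$ of $\ell$, let
$$D_k=\mathcal A_J(\ell)\setminus\mathcal A_{J\setminus\{k\}}(\ell)$$
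be the set of ancestors that $\ell$ loses when row $k$ is withheld. Clearly $k\in D_k$.

**Lemma 2** *(i) In any directed graph the sets $D_k$ are pairwise disjoint.*

*(ii) In a DAG, if $k$ precedes $k'$ in a causal order, then $D_{k'}\cap\mathcal A_J(k)=\emptyset$.*

*Proof* (i) Let $w\in\mathcal A_J(\ell)$ and take a shortest walk witnessing this. Its last tail $k_0$ is the only one of its tails that is a parent of $\ell$. Hence $w\notin D_k$ for every $k\ne k_0$.

(ii) A walk witnessing $w\in\mathcal A_J(k)$ avoids $k'$. Appending the edge $k\to\ell$ shows that $w\in\mathcal A_{J\setminus\{k'\}}(\ell)$. ∎

### Appendix A.2: Proof of Theorem 3.3

*Missed edges.* Fix $\ell$ and a set $J$ of size $m+1$. Call a parent $k\in J$ of $\ell$ *missed* if
$$|\mathcal A_{J\setminus\{k\}}(k)|\ge|\mathcal A_{J\setminus\{k\}}(\ell)|.$$
List the missed parents as $k_1,\dots,k_s$ in a causal order. By (2.1), acyclicity and Lemma 2, the sets $\mathcal A_J(k_i)$, $\{k_i\}$ and $D_{k_{i+1}},\dots,D_{k_s}$ are disjoint subsets of $\mathcal A_J(\ell)$. Since $k_i$ is missed, we also have $|\mathcal A_J(k_i)|\ge|\mathcal A_J(\ell)|-|D_{k_i}|$. Together these give
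$$|D_{k_i}|\ \ge\ 1+\sum_{i'>i}|D_{k_{i'}}|.\tag{A3}$$
By induction, $2^s-1\le\sum_i|D_{k_i}|\le m+1$, so $s\le\log_2(m+2)$. If $G$ is ancestral, then $D_k=\{k\}$ and (A3) forces $s\le1$. In both cases $s\le\Lambda$.

Choosing $\mathcal I$ and then a uniform $k\notin\mathcal I$ is the same as choosing a uniform $(m+1)$-set $J$ and a uniform $k\in J$, with $\mathcal I=J\setminus\{k\}$. At most $p-1$ vertices of a DAG have a parent. A random test row therefore contains on average at most $(p-1)\Lambda/(m+1)$ edges of score $0$. Thus $\mathbb E_Gb\le\Lambda/(m+1)$, which is the first claim.

*Predicted pairs.* Let $(k,\ell)$ be a uniform test pair and put $S=\mathcal I\setminus\{\ell\}$. Acyclicity gives $\mathcal A_{\mathcal I}(\ell)=\mathcal A_S(\ell)$, and monotonicity gives $\mathcal A_{\mathcal I}(k)\supseteq\mathcal A_S(k)$. So a score of $1$ implies $|\mathcal A_S(k)|<|\mathcal A_S(\ell)|$. Given $S$, the pair $(k,\ell)$ is uniform among the ordered pairs of distinct vertices outside $S$. Hence $\mathbb E_Gf\le1/2$.

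Now apply Lemma 1 with $\alpha=0$ and $\beta=\Lambda/\lambda$. ∎

### Appendix A.3: Proof of Theorem 3.5

We need two deterministic lemmas. The first shows that $T_S$ is nearly antisymmetric.

**Lemma 3** *For every $S$, at most $4\theta p^2$ unordered pairs belong to $T_S$ in both directions.*

*Proof* The two vertices of such a pair have the same level $j$. Write $\nu=\nu_S^j$ and $\mathcal A=\mathcal A_S$, and name the vertices so that $\nu(\mathcal A(k))\le\nu(\mathcal A(\ell))$. Condition (3.1) for $(\ell,k)$ gives $\nu(\mathcal A(\ell)\setminus\mathcal A(k))<\frac12\nu(\mathcal A(\ell))$. Hence
$$\nu\big(\mathcal A(\ell)\cap\mathcal A(k)\big)>\tfrac12\nu(\mathcal A(\ell))>0 .$$
Since $\nu(w)=0$ whenever $r_S^j(w)\ge2\theta p$,
$$\sum_{v:\,h_S(v)=j}\nu\big(\mathcal A(\ell)\cap\mathcal A(v)\big)=\sum_{w\in\mathcal A(\ell)}\nu(w)\,r_S^j(w)\le2\theta p\,\nu(\mathcal A(\ell)).$$
So each $\ell$ has at most $4\theta p$ such partners $k$. ∎

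For $J\subseteq V$ let $c(J)=\max_Cd(C\cap J)$, where $C$ ranges over the strongly connected components of $G$. For $k\in J$ let
$$\Delta(J,k)=\sum_{j\ge0}\ \sum_{w\in J\setminus\{k\}}\big|\nu_J^j(w)-\nu^j_{J\setminus\{k\}}(w)\big|.$$
Fix an integer $K\ge1$. Call an edge $k\to\ell$ with $k\in J$ a *miss in $J$* if $(k,\ell)\notin T_{J\setminus\{k\}}$. A miss has

- *type 1* if $h_{J\setminus\{k\}}(\ell)<h_J(\ell)$;
- *type 2* if it does not have type 1 and $\Delta(J,k)>Kd(k)/4$;
- *type 3* otherwise.

**Lemma 4** *For every $J$, the number of misses of type 3 is at most $(g+c(J))/\theta+(K+5)p$.*

*Proof* Call $w\in J$ *broad* if $r_J^{j}(w)>\theta p$ for $j=h_J(w)$. We first bound the number of edges with a broad tail.

For $v\in V$ put $U(v)=\{w\in\mathcal A_J(v):h_J(w)=h_J(v)\}$, and suppose this set is non-empty. Order the components of $G$ topologically, let $C$ be the first one meeting $U(v)$, and take $w_0\in U(v)\cap C$. Then $\mathcal A_J(w_0)$ and $U(v)\setminus C$ are disjoint subsets of $\mathcal A_J(v)$. As $w_0$ and $v$ have the same level, $d(U(v)\setminus C)<g$. Therefore $d(U(v))\le g+c(J)$. Summing over $v$ gives
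$$\sum_{w\in J}d(w)\,r_J^{h_J(w)}(w)\le p\,(g+c(J)).$$
Hence at most $(g+c(J))/\theta$ edges have a broad tail.

Now fix $\ell$, and put $j=h_J(\ell)$ and $\nu=\nu_J^j$. Let $B$ be the set of vertices $k\in J$ that are not broad and for which $k\to\ell$ is a miss of type 3. It remains to show that $|B|\le K+5$, and we may assume $|B|>K$. For $k\in B$ and $S=J\setminus\{k\}$,
$$h_S(k)\le h_J(k)\le h_J(\ell)=h_S(\ell).$$
Since $(k,\ell)\notin T_S$, all four levels equal $j$. As $k$ is not broad, it follows that $\nu(k)=d(k)$.

Set aside the $K$ members of $B$ of largest outdegree, and let $k$ be any other member, again with $S=J\setminus\{k\}$. The vertices set aside lie in $\mathcal A_S(\ell)$, so
$$x:=\nu(\mathcal A_S(\ell))\ \ge\ Kd(k)\ \ge\ 4\Delta(J,k),\qquad x>0 .$$
The inequality in (3.1) fails for $(k,\ell)$. It involves two disjoint subsets of $S$, so replacing $\nu_S^j$ by $\nu$ changes the difference of its two sides by at most $\Delta(J,k)$. Moreover, $\mathcal A_S(k)\setminus\mathcal A_S(\ell)\subseteq D_k$ by monotonicity and (2.1). Thus
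$$\nu(D_k)\ \ge\ x/2-\Delta(J,k)\ \ge\ x/4 .$$
Since $\nu(\mathcal A_J(\ell))=x+\nu(D_k)$, the set $D_k$ carries at least one fifth of the positive weight $\nu(\mathcal A_J(\ell))$. By Lemma 2(i) this holds for at most five vertices $k$. ∎

*Proof of Theorem 3.5* Let $(k,\ell)$ be a uniform test pair. Given $t$, the set $S_\ell$ is a uniform $t$-subset of $V$. Given this set, $(k,\ell)$ is a uniform ordered pair of distinct vertices outside it. Since $p-t-1>p/2$, Lemma 3 yields
$$\mathbb E_Gf\le\tfrac12+16\theta.\tag{A4}$$

Let $k_1,\dots,k_p$ be a uniform ordering of $V$, and put $J_t=\{k_1,\dots,k_t\}$. Let $X_t$ be the number of misses in $J_{t+1}$ with tail $k_{t+1}$. The same description of $(S_\ell,k,\ell)$ gives
$$\mathbb E_Gb\le\frac2{np}\sum_{t=n}^{2n-1}\mathbb EX_t.\tag{A5}$$

Take $K=\lceil\theta\lambda\rceil$ and put $W=d(J_{2n})$. For each $U\subseteq V$, the variable $d(U\cap J_{2n})$ is a sum sampled without replacement, so
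$$\mathbb E\,d(U\cap J_{2n})\le\lambda p\,\frac{d(U)}{d(V)},\qquad \operatorname{Var}d(U\cap J_{2n})\le\frac{2n}p\sum_{k\in U}d(k)^2\le\lambda p^2\frac{d(U)}{d(V)}.$$
In particular $\mathbb EW\le\lambda p$ and $\mathbb EW^2\le2\lambda^2p^2$. A maximum of random variables is at most the largest mean plus the square root of the sum of their squared deviations. Applying this to the components gives
$$\mathbb E\,c(J_{2n})\le\kappa(G)\lambda p+\sqrt\lambda\,p\le2\theta^2\lambda p .$$
We now bound the contribution of each type to $\sum_t\mathbb EX_t$.

*Type 1.* The level of each vertex is non-decreasing in $t$ and is at most $W/g$ for $t\le 2n$. Each increase accounts for at most one miss. The contribution is therefore at most $p\,\mathbb EW/g\le\theta\lambda p$.

*Type 2.* Fix $w$, $v$ and $j$. The times $t$ at which $w\in\mathcal A_{J_t}(v)$ and $h_{J_t}(v)=j$ form an interval. Hence $r^j_{J_t}(w)$ has total variation at most $2p$ in $t$. Since $\varphi$ is 1-Lipschitz, $\nu^j_{J_t}(w)$ has total variation at most $2d(w)/\theta$ over the times with $w\in J_t$. Only levels $j\le W/g$ contribute, so
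$$\mathbb E\sum_{t=n}^{2n-1}\Delta(J_{t+1},k_{t+1})\le\frac2\theta\,\mathbb E\Big[W\Big(1+\frac Wg\Big)\Big]\le\frac2\theta\big(\lambda p+2\theta^3\lambda^2p\big)\le6\theta^2\lambda^2p .$$
A row containing a miss of type 2 has fewer than $4\Delta/K$ edges. The contribution is therefore at most $24\theta\lambda p$.

*Type 3.* Given $J_{t+1}$, the vertex $k_{t+1}$ is uniform in it. Since $\sum_{t=n}^{2n-1}1/(t+1)\le1$, Lemma 4 bounds the contribution by
$$\frac g\theta+\frac{\mathbb E\,c(J_{2n})}\theta+(K+5)p\ \le\ (1+2+7)\,\theta\lambda p .$$

Altogether $\sum_t\mathbb EX_t\le35\theta\lambda p$. As $m\le3n$, (A5) gives $\mathbb E_Gb\le210\,\theta\delta$. Finally, $6/(p\delta)\le3\theta$ and $2\sqrt{\delta/p}\le\theta$. By (A4) and Lemma 1, the expected AUC is at least $a^*(\delta)-(16+280+3+1)\theta$. ∎

### Appendix A.4: Proofs of Theorems 3.7 and 3.1

*Proof of Theorem 3.7* (a) Put $\eta=\min\{\frac12,(1+\varepsilon)\delta\}$. Draw a uniform linear order of $V$. Independently, make each vertex active with probability $q=2\eta$, and let every active vertex point to all later vertices. The resulting graph $G$ is an ancestral DAG.

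Its density has mean $\eta$ and variance at most $\eta/p$. If $\eta=1/2$, the density is exactly $1/2$. Otherwise, by Chebyshev's inequality, it differs from $\eta$ by more than $\varepsilon\delta$ with probability at most $(1+\varepsilon)\varepsilon$. In both cases,
$$\mathbb P\big[\text{the density of }G\text{ lies outside }[\delta,(1+2\varepsilon)\delta]\big]\le\tfrac32\varepsilon<1.\tag{A6}$$

Together with (A1), the variance bound gives $\mathbb E(y-\eta)^2\le2\eta/p$, and hence $\mathbb E|y-\eta|\le\varepsilon\eta$. The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$, so (A2) implies
$$\Big|\mathrm{AUC}-\frac12-\frac Z{\eta(1-\eta)}\Big|\le\frac{|y-\eta|}{2\eta(1-\eta)}\le\frac{|y-\eta|}\eta.$$
Therefore
$$\mathbb E[\mathrm{AUC}]\le\frac12+\frac{\mathbb EZ}{\eta(1-\eta)}+\varepsilon.\tag{A7}$$

Condition on the order, on $\mathcal I$, on which members of $\mathcal I$ are active, and on the randomization of $\Theta$. This fixes the scores, while each test vertex is still active with probability $q$. The conditional mean of $Z$ is thus $qZ(F)\le q/8$, where $F$ is the set of forward test pairs.

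With probability $(1-q)^m$ no member of $\mathcal I$ is active. On this event the scores are independent of the order, and each pair is forward with probability $1/2$. So $Z(F)$ has conditional mean $Z(\mathcal P)/2=0$. It follows that
$$\frac{\mathbb EZ}{\eta(1-\eta)}\le\psi(\eta),\qquad\text{where }\ \psi(x)=\frac{1-(1-2x)^m}{4(1-x)}.$$
The numerator of $\psi$ is concave, vanishes at $0$ and is at most $1$, so it increases by at most $\varepsilon$ from $\delta$ to $\eta$. The factor $1/(4(1-x))$ is at most $1/2$ and increases by at most $\varepsilon/2$. Hence $\psi(\eta)\le\psi(\delta)+\varepsilon$, and (A7) gives $\mathbb E[\mathrm{AUC}]\le\frac12+\psi(\delta)+2\varepsilon$. By (A6), some graph with density in the required range has expected AUC at most this bound plus $\frac32\varepsilon$.

(b) Put $\eta=(1+\varepsilon)\delta\le1/2$. Make each vertex active independently with probability $\eta$, and let every active vertex point to all other vertices. This graph is ancestral. Its density again has mean $\eta$ and variance at most $\eta/p$, so (A6) and (A7) hold. Given the observation, each test pair is an edge with probability $\eta$. Hence $\mathbb EZ=0$, and the bound on the AUC follows as in (a).

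If $s\ge1$ vertices are active, they form one component, which emits all edges. The fraction of edges on cycles is $(s-1)/(p-1)$. This is at most the density $s/p$, which is at most $2\delta$ in the required range. ∎

*Proof of Theorem 3.1* The first inequality is trivial if $\lambda<1$. Otherwise take $\theta=\lambda^{-1/5}$. By Remark 3.6, Theorem 3.5 applies to every DAG of density at least $\delta$, and $a^*$ is increasing. The second inequality holds by inclusion of the graph classes. The third is Theorem 3.7(a) if $p\delta\ge8$, and is trivial otherwise. ∎

### Appendix A.5: Proof of Theorem 3.8

(a) If $k\to\ell$ and $k\in\mathcal I$, then $\mathcal A_{\mathcal I}(\ell)$ strictly contains $\mathcal A_{\mathcal I}(k)$. So every reversed edge is a test edge with ACP score $0$, and Theorem 3.3 applies.

(b) Let $p'$ be the largest power of two not exceeding $p$, so that $p'>p/2$ and $m\le p'/4$. Identify $p'$ of the vertices with binary strings of length $\log_2p'$, and leave the others isolated.

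For $j=0,\dots,\lfloor\log_2m\rfloor$, a *$j$-block* is the set of strings with a given prefix of length $j$. It has size $s_j=p'2^{-j}$, and the next bit splits it into two halves. For each block, a fair coin decides which half comes first. For each $j$, each vertex is *$j$-marked* with probability $q_j=2^j/(4m)$. All coins and marks are independent. In each $j$-block, every $j$-marked vertex of the first half points to the whole second half. All edges respect the lexicographic order defined by the coins, so the graph is acyclic.

Whenever the procedure requests a row, reveal all marks of that vertex. For each $j$ such that the vertex is $j$-marked, also reveal the coin of its $j$-block, and call this block *touched*. This information determines the row. Each decision to reveal a variable depends only on variables revealed earlier and on the procedure's own randomness. Thus, conditionally on the whole history, the unrevealed coins and marks keep their original joint law.

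Fix $j$. There are $p's_j/4$ unordered pairs whose vertices lie in opposite halves of a $j$-block. At most $ms_j/2\le p's_j/8$ of them contain a requested vertex. The expected number of touched $j$-blocks is at most $mq_j=2^j/4$, so these blocks contain on average at most $p's_j/16$ of the pairs. Hence, on average, at least $p's_j/16$ pairs lie in an untouched block and contain no requested vertex.

For each such pair, each of the two possible edges is present with conditional probability $q_j/2$. Whichever way the procedure orders the pair, it reverses an edge with this probability. The expected number of reversed edges at scale $j$ is therefore at least
$$\frac{q_j}2\cdot\frac{p's_j}{16}=\frac{p'^2}{128m}\ge\frac{p^2}{512m}.$$
For comparison, the expected number of all edges at this scale is $q_jp's_j/4=p'^2/(16m)$.

Different scales involve disjoint sets of pairs, and there are more than $\log_2m$ scales. Summing over $j$ proves the first claim. If only the scale $j=0$ is used, the graph has no path of length two and is therefore ancestral. This proves the second claim. ∎

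## References

Bernstein, A., Chechik, S.: Incremental topological sort and cycle detection in $\tilde O(m\sqrt n)$ expected total time. In: ACM-SIAM Symposium on Discrete Algorithms (2018)

Chevalley, M., Schwab, P., Mehrjou, A.: Deriving causal order from single-variable interventions: guarantees & algorithm. In: International Conference on Learning Representations (2025a). arXiv:2405.18314

Chevalley, M., Mehrjou, A., Schwab, P.: Theoretical guarantees for causal discovery on large random graphs (2025b). arXiv:2511.02536

Hanley, J.A., McNeil, B.J.: The meaning and use of the area under a receiver operating characteristic (ROC) curve. *Radiology* **143**(1), 29–36 (1982)

Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.* **115**(2), 248–292 (1994)

Helmbold, D.P., Warmuth, M.K.: On weak learning. *J. Comput. Syst. Sci.* **50**(3), 551–573 (1995)

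McCauley, S., Moseley, B., Niaparast, A., Singh, S.: Incremental topological ordering and cycle detection with predictions. In: International Conference on Machine Learning (2024)

Petersen, A.H.: Are you doing better than random guessing? A call for using negative controls when evaluating causal discovery algorithms. In: Conference on Uncertainty in Artificial Intelligence (2025)

Reisach, A.G., Seiler, C., Weichwald, S.: Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. *Adv. Neural Inf. Process. Syst.* **34** (2021)

Reisach, A.G., Chambaz, A., Blanchard, G., Weichwald, S.: A topological sorting criterion for random causal directed acyclic graphs (2026). arXiv:2605.06288

Richter, R., Bhamidi, S., Mukherjee, S.: Improved baselines for causal structure learning on interventional data. *Stat. Comput.* **33**, 93 (2023)

Rolland, P., et al.: Score matching enables causal discovery of nonlinear additive noise models. In: International Conference on Machine Learning (2022)
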